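# The Memory Needed for Reinforcement Learning with Uncertain Episode Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When episode lengths are random, the optimal policy generally changes from step to step. The algorithm of Mandal et al. therefore keeps one table for each step of an effective horizon. If $\Pr(H\ge h)=h^{-p}$, it uses order $\varepsilon^{-1/(p-1)}$ tables for a loss of $\varepsilon$ per episode. We determine how far this storage can be reduced. For every length distribution with a non-increasing hazard rate, we give an explicit formula, tight up to logarithmic factors on large state spaces, for the number of bits needed to describe an $\varepsilon$-optimal policy. For polynomial tails the answer is $\varepsilon^{-1/(p+1)}$ bits per state. Every learner with $B$ bits, where $S\le B\le c_pS^2$, has regret $\Omega(T(S/B)^{p+1})$ on some MDP with $S$ states and two actions. We also give a learner that matches this bound up to logarithmic factors after polynomially many episodes. Finally, for a fixed horizon $H$, we show that $\tilde O(H/\varepsilon)$ bits per state suffice and that this is tight when there are enough actions.

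## 1 Introduction

We study episodic reinforcement learning in which the length $H$ of each episode is drawn from a distribution. Mandal, Radanović, Gan, Singla and Majumdar [MRG+23] treat this problem through the discount function $\gamma(h)=\Pr(H\ge h)$. Their algorithm cuts the horizon at a step $N(\Delta)$ beyond which the discounts sum to at most $\Delta$. It keeps $N(\Delta)$ action-value tables, and the cut adds $O(\Delta T)$ to the regret over $T$ episodes. For $\gamma(h)=h^{-p}$ the number of tables is of order $\Delta^{-1/(p-1)}$.

For geometric lengths one table is enough, because some optimal policy is stationary. We ask how much storage other length distributions require. We count bits and allow any data structure. The agent may use the step number and the whole history of the current episode for free.

**Our Contributions**:

- For every distribution with a non-increasing hazard rate, we determine the number of bits needed to describe an $\varepsilon$-optimal policy, up to logarithmic factors (Theorem 1). This class contains the geometric, polynomial and quasi-hyperbolic discounts of [MRG+23].
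- For an arbitrary distribution, $\tilde O(\mathbb E[H]/\varepsilon)$ bits per state suffice. A fixed horizon shows that this cannot be improved in general (Theorem 3).
- For polynomial discounting, we determine the trade-off between memory and long-run regret (Theorem 4). With $p=2$, the $\varepsilon^{-1}$ tables can be replaced by the equivalent of about $\varepsilon^{-1/3}$ tables, and no fewer suffice.

The obvious ways to compress a policy do not give these bounds. Acting greedily on rounded action values can incur the rounding error at every step. Freezing the policy over a window can trap the agent in a cycle that the optimal policy would have left. We instead let the agent move its clock forward at random, which makes its occupancy measure smooth in time.

The lower bound has its own difficulty. Making a copy of each state for each step yields only $O(1)$ bits per state. We need one state, with two actions and fixed transitions, whose best action follows an arbitrary binary pattern in time.

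### 1.1 Related Work

**General Discounting**: The closest work is [MRG+23], which gives no lower bound on storage. Sozou [Soz98] derives non-geometric discounts from an uncertain constant hazard rate. All discounts of this form are log-convex, a property that Prelec [Pre04] identifies with decreasing impatience. Fedus et al. [FGB+19] combine action values learned under several geometric discounts. Our lower bounds apply to every tabular scheme of this kind.

**Learning in Small Space**: Under geometric discounting, learning is possible with $\tilde O(SA)$ stored numbers [SLW+06], and with a generative model this costs no extra samples up to logarithmic factors [CLZ26]. Finite-horizon Q-learning stores $SAH$ numbers [JABJ18]. Chen, Luo and Rosenberg [CLR22] use logarithmically many tables for stochastic shortest paths, where a stationary optimal policy exists.

**Size of Policies**: Chatterjee and Ibsen-Jensen [CI12] bound the size of the counter that a finite-horizon policy needs. Their measure does not charge for the action tables, whereas ours charges for the tables and gives the counter for free. Pokou [Pok26] relates the description length of optimal policies in structured MDPs to their decision boundaries. We know of no earlier tight bound on storage under general discounting.

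**Techniques**: We use several classical ideas. The upper bound recovers a Markov policy from an occupancy measure [DS66] and takes sparse basic solutions of linear programs, as in constrained MDPs [Alt99]. It also uses the Fourier decay of iterated box filters. The lower bound combines the counting argument for the index problem [KNR99], the packing of convex functions by local perturbations [Bro76], and the choice between a smaller-sooner and a larger-later reward [Ain75]. Our learner's exploration follows [KS02, HKSV19].

## 2 Model

An MDP has $S$ states, $A\ge2$ actions, rewards $r(x,a)\in[0,1]$ and transitions $P(y\mid x,a)$, none of which depend on the step. Episode lengths are i.i.d. and independent of the trajectory. The agent knows $\gamma(h)=\Pr(H\ge h)$, but learns a length only when the episode ends. Write $\Gamma(t)=\sum_{h\ge t}\gamma(h)$, and assume $\Gamma(1)=\mathbb E[H]<\infty$.

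A policy may randomize and may depend on the history of the current episode. If $\pi$ produces the trajectory $x_0=x,a_0,x_1,\dots$, define
$$
J^\pi(x,t)=\mathbb E\sum_{i\ge0}\gamma(t+i)\,r(x_i,a_i),\qquad W(x,t)=\max_\pi J^\pi(x,t),\qquad G^\pi=W-J^\pi .
$$
The policy is not told $t$, so one behavior can be evaluated at different times. By the Bellman equation, the gap
$$
g(x,a,t)=W(x,t)-\gamma(t)r(x,a)-\sum_yP(y\mid x,a)W(y,t+1)
$$
lies in $[0,\Gamma(t)]$. Telescoping gives
$$
G^\pi(x,t)=\mathbb E\sum_{i\ge0}g(x_i,a_i,t+i).\tag{1}
$$

If episode $k$ starts at $x_{k,1}$ and uses $\pi_k$, the regret is $\mathrm{Reg}(T)=\sum_{k\le T}G^{\pi_k}(x_{k,1},1)$. This is the quantity bounded in Theorem 1 of [MRG+23]. Our lower bounds also hold against the stronger benchmark that knows each length in advance.

We say that $\gamma$ has a *non-increasing hazard rate* if $\gamma>0$ and $q(h)=\gamma(h+1)/\gamma(h)$ is non-decreasing. Equivalently, $\gamma$ is positive and log-convex.

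### 2.1 Measuring Memory

**Definition 1.** $\mathrm{Bits}_\gamma(S,A,\varepsilon)$ is the least $B$ for which some set of at most $2^B$ policies contains, for every MDP, a policy $\pi$ with $G^\pi(x,1)\le\varepsilon$ for all $x$.

**Definition 2.** A *$B$-bit learner* carries a string of $B$ bits from one episode to the next. Its policy in episode $k$ is a function of this string, of $k$, and of an unlimited random seed that is independent of the MDP.

Fix $0<\varepsilon<\Gamma(1)/4$. Let $N$ be the least integer $N\ge2$ with $\Gamma(N)\le\varepsilon/100$. Then $\Gamma(1)\le2N$. Put
$$
L_0=\log_2(4N^2/\varepsilon)\ge\log_2(8N),\qquad L=L_0+\log_2(SA).
$$
The notation $\tilde O,\tilde\Theta$ hides powers of $L$, and $[N]=\{1,\dots,N\}$. For polynomial discounts, constants may depend on $p$.

## 3 Algorithm: A Policy with a Randomized Clock

We first say when it is safe to move the clock forward. For an interval $I$ of integers, let $I^-$ and $I^+$ be its first and last points.

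**Definition 3.** An interval $I$ is *$\eta$-steady for $x$* if
$$
G^\pi(x,t)\le e^{3\theta}G^\pi(x,u)+\eta
$$
for every policy $\pi$, every $\theta\in[0,1/2]$, and all $t\le u$ in $I$ with $u-t\le\theta(I^+-t)$.

Set
$$
K=\lceil\log_2N\rceil+1,\qquad \eta=\frac{\varepsilon}{800K},\qquad \alpha=\frac{\eta}{2SN^3},\qquad R=\left\lceil\log_2\frac{5SAN}{\alpha}\right\rceil .
$$
Both $K$ and $R$ are $O(L)$. Let $\xi_j$ be a sum of $R$ independent uniform variables on $\{0,\dots,2^j-1\}$. Its largest value is $w_j=R(2^j-1)$.

Suppose that, for each state $x$, the set $[N]$ is partitioned into at most $n$ intervals that are $\eta$-steady for $x$. Let $\mathrm{end}(x,t)$ be the last point of the interval containing $t$. For $0\le j<K$, put
$$
U_j=\{(x,t):t\in[N],\ \mathrm{end}(x,t)-t<2Kw_{j+1}\}.
$$
Since $w_K\ge N$, the set $U_{K-1}$ contains every pair with $t\le N$.

> **Algorithm 1: Randomized Clock**
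>
> **Input:** the partitions and nonnegative arrays $f_0,\dots,f_{K-1}$.
>
> Set the clock to $t=1$. Let $x$ denote the current state. For levels $j=0,\dots,K-1$:
>
> 1. Draw $\xi_j$ and set $t\leftarrow t+\xi_j$.
> 2. While $(x,t)\in U_j$, play $a$ with probability proportional to $f_j(x,a,t)$, observe the new state, and set $t\leftarrow t+1$. If all weights are zero, use a fixed action.
> 3. If $t>N$, play a fixed action for the rest of the episode.

**Description of the Policy**: At level $j$ the clock has been blurred at scale $2^j$, so $f_j$ can be chosen smooth at that scale. The agent uses $f_j$ only within $\tilde O(2^j)$ steps of the end of an interval. Elsewhere it can afford more blur, and it moves up a level. Each level therefore needs only $\tilde O(1)$ numbers per interval. The agent never moves down, so it pays for at most $K$ jumps.

**Lemma 1.** *If, in every MDP and for every state, $[N]$ can be partitioned into at most $n$ intervals that are $\eta$-steady, then $\mathrm{Bits}_\gamma(S,A,\varepsilon)=O(SnL^5)$.*

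## 4 Analysis

The next theorem uses two quantities:
$$
v(t)=\min_{c\in[0,1]}\sum_{h\ge t}\bigl|\gamma(h+1)-c\,\gamma(h)\bigr|,\qquad
D_\gamma(\varepsilon)=\max_{t\ge1}\ \min\left\{t,\sqrt{\frac{t\,v(t)}{\varepsilon}}\right\}.
$$
Thus $v(t)$ measures how far the discount is from geometric after step $t$. The maximum exists because $tv(t)\le t\gamma(t)\to0$.

**Theorem 1.** *Let $\gamma$ have a non-increasing hazard rate, and write $D=D_\gamma(\varepsilon)$.*

1. *For all $S$ and $A$, $\ \mathrm{Bits}_\gamma(S,A,\varepsilon)=O\bigl(S(1+D)L^7\bigr)$.*
2. *If $S\ge14N$, then $\mathrm{Bits}_\gamma(S,A,\varepsilon)=\Omega\bigl(S(1+D)/L_0\bigr)$. If also $D\ge48L_0$, then $\mathrm{Bits}_\gamma(S,A,\varepsilon)\ge SD/640$. For every $T$, a learner with fewer bits than these lower bounds has expected regret above $\varepsilon T$ on some MDP.*

**Corollary 2.** *For $S\ge14N$, the number of bits per state is:*

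| Discount | Bits per state |
|---|---|
| Geometric or quasi-hyperbolic | $\tilde\Theta(1)$ |
| $\gamma(h)=h^{-p}$ with $p>1$ | $\tilde\Theta(\varepsilon^{-1/(p+1)})$ |
| Any non-increasing hazard rate | $\tilde O(\sqrt{\mathbb E[H]/\varepsilon})$ |
| Equal mixture of geometric lengths with means $m$ and $2m$, for an integer $m\ge2$ and $\varepsilon\ge1/m$ | $\tilde\Theta(\sqrt{m/\varepsilon})$ |

As $p\to1$, the exponent $1/(p-1)$ of the effective horizon diverges. The exponent of the necessary storage stays below $1/2$.

The square root in the third row is lost when the hazard rate can increase.

**Theorem 3.** *For every $\gamma$,*
$$
\mathrm{Bits}_\gamma(S,A,\varepsilon)=O\Bigl(SL^6\min_{t\ge1}\{t+\Gamma(t)/\varepsilon\}\Bigr).
$$
*For a fixed horizon $H$, if $1\le\varepsilon\le H/60$, $S\ge4H$ and $A\ge H/\varepsilon$, then $\mathrm{Bits}_\gamma(S,A,\varepsilon)=\tilde\Theta(SH/\varepsilon)$.*

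In particular, polylogarithmically many bits per state bring a finite-horizon policy within $0.01H$ of optimal.

**Proof Sketch of Theorem 1**: The full proof is in Appendices A to C.

- For the upper bound, $W(x,\cdot)$ is log-convex, and $v$ controls how much its ratio of consecutive values can change. It is therefore close to a geometric sequence on each of $\tilde O(1+D)$ intervals. These intervals are steady, and Lemma 1 applies.
- For the lower bound, an *offer* lets the agent take reward $z$ forever, or wait $m$ steps and then take reward $1$ forever. Its value is a convex function of $z$ with one kink. The kink moves as the episode ages.
- A mean-preserving spread of $z$ raises the value of an offer only when the kink lies inside the spread. We build order $D$ spreads, each of which helps at exactly one of the tested times.
- Both actions of a decision state lead to a mixture of offers. A hidden bit for each spread says which action includes it. The best action at the $i$-th tested time reveals the $i$-th bit. All decision states share the same offers, so each hides order $D$ bits.

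## 5 Learning with Limited Memory

Theorem 1 shows that a short description exists. For polynomial discounting, a learner can also find one without holding the transition matrix or the full list of tables.

**Theorem 4.** *Let $\gamma(h)=h^{-p}$ with $p>1$, and let the starting states be i.i.d.*

1. *There is $c_p>0$ with the following property. If $S\le B\le c_pS^2$, then for every $T$ and every $B$-bit learner, some MDP with $S$ states, two actions and known rewards forces*
$$
\mathbb E\,\mathrm{Reg}(T)\ge c_p\,T\,(S/B)^{p+1}.
$$
2. *For $0<\varepsilon<1/4$, there is a learner with $O(SA\,\varepsilon^{-1/(p+1)}L^6)$ bits such that, for every MDP, starting distribution and $T$,*
$$
\mathbb E\,\mathrm{Reg}(T)\le\varepsilon T+\mathrm{poly}(S,A,1/\varepsilon).
$$
*The degree of the polynomial depends on $p$.*

For two actions and $S\,\mathrm{polylog}(S)\le B\le c_pS^2$, the best long-run regret per episode is therefore $\tilde\Theta((S/B)^{p+1})$. In particular, a learner with $S\,\mathrm{polylog}(S)$ bits loses at least $1/\mathrm{polylog}(S)$ per episode, however long it runs.

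## 6 Conclusion

For non-increasing hazard rates, the storage needed for near-optimal behavior is governed by the distance of the discount from a geometric one. It can be polynomially smaller than the effective horizon, but it is in general polynomial in $1/\varepsilon$.

Several questions remain. The additive term in Theorem 4 is a large polynomial, and we do not know whether $\varepsilon T+\tilde O(\sqrt{SAT})$ regret is possible in the same space for $p>2$. Our learner also needs i.i.d. starting states and uses a factor $A$ more space than the policy of Theorem 1. Finally, the fixed-horizon lower bound uses many actions, and the case $A=2$ is open.

## References

- [Ain75] G. Ainslie. Specious reward: a behavioral theory of impulsiveness and impulse control. *Psychological Bulletin*, 1975.
- [Alt99] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- [Bro76] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
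- [CI12] K. Chatterjee, R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.
- [CLR22] L. Chen, H. Luo, A. Rosenberg. Policy optimization for stochastic shortest path. *COLT*, 2022.
- [CLZ26] Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- [DS66] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- [FGB+19] W. Fedus, C. Gelada, Y. Bengio, M. Bellemare, H. Larochelle. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865.
- [HKSV19] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- [JABJ18] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- [KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
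- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- [MRG+23] D. Mandal, G. Radanović, J. Gan, A. Singla, R. Majumdar. Online reinforcement learning with uncertain episode lengths. arXiv:2302.03608.
- [Pok26] F. Pokou. A geometric theory of decision boundaries in structured Markov decision processes. arXiv:2609.18610.
- [Pre04] D. Prelec. Decreasing impatience: a criterion for non-stationary time preference and "hyperbolic" discounting. *Scandinavian Journal of Economics*, 2004.
- [SLW+06] A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.
- [Soz98] P. Sozou. On hyperbolic discounting and uncertain hazard rates. *Proceedings of the Royal Society B*, 1998.

## Appendix A: Proof of Lemma 1

Fix a starting distribution $\mu$. Let $\mu_j(x,t)$ be the probability that Algorithm 1, run without termination, reaches level $j$ in state $x$ with clock $t$, before the jump. It depends only on $f_0,\dots,f_{j-1}$.

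If $\mu_j(x,t)>0$, then $\mathrm{end}(x,t)-t\ge2Kw_j$. Steadiness with $\theta=1/K$ then gives, for every $\pi$,
$$
G^\pi(x,u)\le e^{3/K}G^\pi(x,u')+\eta\qquad(t\le u\le u'\le t+w_j).\tag{2}
$$

All arrays are zero at times outside $[N]$. At level $j$, write $\bar f(u)=\mathbb Ef(u-\xi_j)$ for $u\in[N]$. For a source $\nu$ and an array $f$, define the *imbalance*
$$
\mathcal I[\nu,f](y,u)=\nu(y,u)+\sum_{x,a}f(x,a,u-1)P(y\mid x,a)-\sum_af(y,a,u),\qquad u\in[N].
$$
Since $P$ does not depend on time and $\xi_j\ge0$,
$$
\overline{\mathcal I[\nu,f]}=\mathcal I[\bar\nu,\bar f].\tag{3}
$$

**Lemma 2.** *Suppose that, for every level $j$,*
$$
\mathcal I[\bar\mu_j,f_j]\le\alpha\ \text{ on }U_j\qquad\text{and}\qquad\sum_{y,a,u}f_j(y,a,u)\,g(y,a,u)\le7\eta.\tag{4}
$$
*Then the policy $\pi$ of Algorithm 1 satisfies $\mathbb E_{x\sim\mu}G^\pi(x,1)\le\varepsilon/2$.*

*Proof.* Fix $j$, and let $\pi_j(a\mid y,u)$ be the action rule of that level. Let $\nu(y,u)$ be the probability of acting in line 2 at level $j$, in state $y$, with clock $u$. It vanishes outside $U_j$. On $U_j$,
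$$
\nu(y,u)=\bar\mu_j(y,u)+\sum_{x,a}\nu(x,u-1)\pi_j(a\mid x,u-1)P(y\mid x,a).
$$
Let $\chi(y,u)=\bigl(\nu(y,u)-\sum_af_j(y,a,u)\bigr)_+$, so that $\nu\pi_j\le f_j+\chi\pi_j$ entrywise. Substituting this above and using (4) gives
$$
\sum_y\chi(y,u)\le S\alpha+\sum_x\chi(x,u-1).
$$
Hence $\sum_y\chi(y,u)\le S\alpha N$. The expected sum of the gaps in line 2, each evaluated at the current clock value, is thus at most $7\eta+S\alpha N^2\Gamma(1)\le8\eta$.

Let $\Pi_{j,t}$ be the policy that starts at line 1 of level $j$ with clock $t$. Let $\Pi'_{j,u}$ start at line 2 with clock $u$. Since $\Pi_{j,t}$ is the mixture of the policies $\Pi'_{j,t+\xi_j}$, inequality (2) gives
$$
G^{\Pi_{j,t}}(x,t)\le\eta+e^{3/K}\,\mathbb E\,G^{\Pi'_{j,t+\xi_j}}(x,t+\xi_j).
$$
On the right, the evaluation time agrees with the clock throughout level $j$.

Put $E_j=\sum_{x,t}\mu_j(x,t)G^{\Pi_{j,t}}(x,t)$ and $E_K=0$. Let $\tau_j$ be the probability that the clock passes $N$ at level $j$, so $\sum_j\tau_j\le1$. Splitting (1) at the end of level $j$ yields
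$$
E_j\le\eta+e^{3/K}\bigl(8\eta+\tau_j\Gamma(N+1)+E_{j+1}\bigr).
$$
Therefore $E_0\le e^3(9K\eta+\varepsilon/100)\le\varepsilon/2$. ∎

For each state, the times in $U_j$ form at most $n$ intervals of length at most $4KR\,2^j$. Call these *windows*.

**Lemma 3.** *For each window $I$ at level $j$, there are at most $11KR$ linear functionals, with coefficients in $[-1,1]$, that have the following property. For every sequence $f$ and every $u\in I$, the value $\bar f(u)$ is within $2^{-R}\|f\|_1$ of a linear combination of their values on $f$. The weights in this combination do not depend on $f$ and lie in $[-2,2]$.*

*Proof.* Extend $I$ by $w_j$ points to the left. Identify the resulting $Q\le(4K+1)R\,2^j$ points with $\mathbb Z_Q$. On $I$, the sequence $\bar f$ agrees with the cyclic convolution of $f$ and the law of $\xi_j$.

At a frequency $l$ with $0<|l|\le Q/2$, the Fourier coefficient of one uniform summand has modulus at most
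$$
\frac1{2^j|\sin(\pi l/Q)|}\le\frac{Q}{2^{j+1}|l|}.
$$
So the coefficient of $\xi_j$ has modulus at most $2^{-R}$ when $|l|\ge Q/2^j$. In the inversion formula, these frequencies contribute at most $2^{-R}\|f\|_1$ in total. The other terms are determined by at most $1+2Q/2^j\le11KR$ cosine and sine sums of $f$. ∎

**Constructing the arrays.** Suppose $f_0,\dots,f_{j-1}$ have been chosen. For each $(x,t)$ in the support of $\mu_j$, let $\sigma_{x,t}$ be a policy that is optimal from $x$ at time $t+w_j$. By (2), $G^{\sigma_{x,t}}(x,t+\xi)\le\eta$ for $0\le\xi\le w_j$. Define the occupancy measure
$$
d(y,a,u)=\sum_{x}\sum_{t\le u}\mu_j(x,t)\,\Pr\nolimits^{\sigma_{x,t}}(x_{u-t}=y,\ a_{u-t}=a\mid x_0=x).\tag{5}
$$
Then $\mathcal I[\mu_j,d]=0$ and $\|d\|_1\le N$. By (1),
$$
\sum\bar d\,g\le\sum_{x,t}\mu_j(x,t)\,\mathbb E\,G^{\sigma_{x,t}}(x,t+\xi_j)\le\eta.\tag{6}
$$

Consider the following linear equations in an array $d'\ge0$:

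- $\sum d'=\sum d$ and $\sum\bar d'g=\sum\bar d\,g$;
- for every state $y$ and each of its windows, the functionals of Lemma 3 vanish on $\mathcal I[\mu_j,d'](y,\cdot)$.

There are at most $11KRSn+2$ equations, and $d$ solves them. Hence some basic solution $d'\ge0$ has at most that many nonzero entries. Since $\|\mathcal I[\mu_j,d']\|_1\le3N$, Lemma 3 and (3) give $|\mathcal I[\bar\mu_j,\bar d']|\le3N2^{-R}$ on $U_j$.

Round the entries of $d'$ down to multiples of $2^{-R}$, obtaining $d''$, and set $f_j=\bar d''$. Rounding changes each imbalance by at most $2SAN2^{-R}$ and does not increase the sum of gaps. Since $5SAN2^{-R}\le\alpha$, condition (4) holds.

Each nonzero entry of $d''$, with its position, takes $O(L)$ bits. The $K$ arrays and the partitions therefore take $O(SnL^4)$ bits, and they specify Algorithm 1 without reference to the MDP.

**Covering all starting states.** Take $\mu$ uniform. By Lemma 2 and Markov's inequality, the resulting policy is $\varepsilon$-optimal from at least half of the states. Repeat with $\mu$ uniform on the remaining states. After at most $\log_2S+1$ rounds every state is covered. Store all these policies, and for each state the index of one that covers it. The total is $O(SnL^5)$ bits. ∎

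## Appendix B: Proof of the Upper Bounds and of Corollary 2

### B.1 Upper bound in Theorem 3

For $t\le u$, every policy satisfies $0\le J^\pi(x,t)-J^\pi(x,u)\le\Gamma(t)-\Gamma(u)$. Hence $G^\pi(x,t)\le G^\pi(x,u)+\Gamma(t)-\Gamma(u)$, and every interval with $\Gamma(I^-)-\Gamma(I^+)\le\eta$ is $\eta$-steady.

Use singletons before time $t$, and group the later times $u$ by $\lfloor\Gamma(u)/\eta\rfloor$. This gives at most $t+\Gamma(t)/\eta$ intervals. Now apply Lemma 1. ∎

### B.2 Theorem 1, part 1

Fix $x$ and omit it from the notation. Call $I$ *$\kappa$-flat* if there is a sequence $\ell(t)=\ell_0c^{\,t-I^-}$ such that
$$
\ell_0\ge0,\qquad 0<c\le1,\qquad c^{\,I^+-I^-}\ge\tfrac12,\qquad |W-\ell|\le\kappa\ \text{ on }I.
$$
Every subinterval of a $\kappa$-flat interval is $\kappa$-flat.

**Lemma 4.** *If the hazard rate is non-increasing, every $\kappa$-flat interval is $6\kappa$-steady.*

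*Proof.* Each sequence $t\mapsto c^{-t}\gamma(t+i)$ is log-convex, hence convex. So, with $F=\ell-J^\pi$, the sequence $c^{-t}F(t)$ is concave. Also $|F-G^\pi|\le\kappa$ on $I$, and in particular $F\ge-\kappa$.

It suffices to treat $u=(1-\theta)t+\theta I^+$ with $\theta\le1/2$. Then
$$
2^\theta\bigl(G^\pi(u)+\kappa\bigr)\ge c^{-(u-t)}F(u)\ge(1-\theta)F(t)-2\theta\kappa .
$$
Divide by $1-\theta$, and use $2^\theta/(1-\theta)\le\min\{e^{3\theta},3\}$. This gives $G^\pi(t)\le F(t)+\kappa\le e^{3\theta}G^\pi(u)+6\kappa$. ∎

**Lemma 5.** *If the hazard rate is non-increasing and $0<\kappa\le\varepsilon$, then $[N]$ can be partitioned into $O\bigl((1+D_\gamma(\kappa))\log(4N^2/\kappa)\bigr)$ intervals that are $\kappa$-flat.*

*Proof.* Cut $[N]$ from the left into maximal blocks $[t_0,t_1]$ with $t_1<2t_0$ and $W(t_1)\ge W(t_0)/2$. Stop once $W(t_0)\le\kappa$, since the rest is then one flat interval with $\ell_0=0$ and $c=1$. From one block to the next, either $t_0$ doubles or $W(t_0)$ at least halves. So there are $O(\log(4N^2/\kappa))$ blocks.

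Fix a block and write $v=v(t_0)$. Cauchy–Schwarz gives $J^\pi(t+1)^2\le J^\pi(t)J^\pi(t+2)$, and the same inequality follows for $W$. Thus $\beta(t)=W(t+1)/W(t)\le1$ is non-decreasing.

Let $c^*$ attain the minimum defining $v$. For $t\ge t_0$, every policy satisfies $|J^\pi(t+1)-c^*J^\pi(t)|\le v$, and hence so does $W$. For $t_0\le t<t_1$, the numbers $\beta(t)$ therefore lie in a range of length $4v/W(t_0)$.

Let $s=\max\{1,\lceil\sqrt{4t_0v/\kappa}\rceil\}$. Divide this range into $s$ equal bins, and do the same for $[t_0,2t_0)$. Group the times $t_0\le t<t_1$ by the bins of $\beta(t)$ and of $t$, and make $t_1$ a singleton. Both bin indices are monotone, so this gives at most $2s$ intervals.

A singleton is flat. On any other interval $I$, take $\ell_0=W(I^-)$ and $c=\beta(I^+)$. Then $c^{\,I^+-I^-}\ge W(I^+)/W(I^-)\ge1/2$, and for $t\in I$,
$$
|W(t)-\ell(t)|\le W(t_0)\sum_{I^-\le u<t}|\beta(u)-c|\le\frac{4t_0v}{s^2}\le\kappa .
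$$
The block has at most $t_0$ points, so it contributes at most $\min\{t_0,2s\}\le2+4D_\gamma(\kappa)$ intervals. ∎

Take $\kappa=\eta/6$. Since $D_\gamma(\kappa)\le\sqrt{\varepsilon/\kappa}\,D$, Lemmas 4 and 5 give $n=O((1+D)L^{3/2})$. Lemma 1 then proves part 1. ∎

### B.3 Corollary 2

We have
$$
t\,\gamma(4t)\bigl(q(3t)-q(2t)\bigr)\le v(t)\le\gamma(t).
$$
For the right inequality take $c=1$. For the left, write each summand of $v(t)$ as $|q(h)-c|\gamma(h)$, and pair each $h\in[t,2t)$ with $h+2t$.

For geometric and quasi-hyperbolic discounts, $v(t)=0$ when $t\ge2$, so $D\le1$. For $h^{-p}$, the display gives $v(t)=\Theta(t^{-p})$, so $D=\Theta(\varepsilon^{-1/(p+1)})$. In general $tv(t)\le t\gamma(t)\le\mathbb E[H]$, which gives the third row. For the mixture, $\gamma(4m)=\Theta(1)$ and $q(3m)-q(2m)=\Theta(1/m)$. Hence $v(m)=\Theta(1)$, which gives the last row. ∎

## Appendix C: Proof of the Lower Bounds

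Consider MDPs indexed by $b\in\{0,1\}^M$, with a common starting distribution and a fixed label $0$ or $1$ on each action. We say that the family *hides $M$ bits with margin $\rho$* if the following two conditions hold.

- Every trajectory begins with a stretch whose states and rewards depend neither on $b$ nor on the actions. This stretch determines a uniform index $\iota\in[M]$ and ends in a state $y$ at a step $h$.
- Every action $a$ whose label differs from $b_\iota$ has $g(y,a,h)\ge\rho$.

**Lemma 6.** *Suppose such a family exists and $B\le M/8$. Then, for every $T$, each $B$-bit learner has expected regret at least $\rho T/4$ on some member. If $\rho>4\varepsilon$, then $\mathrm{Bits}_\gamma(S,A,\varepsilon)>M/8$.*

*Proof.* Draw $b$ uniformly. For a fixed policy, the probability of choosing the right label is, as a function of $b$, an average of $M$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's maximal inequality, its maximum over any $2^B$ policies has expectation at most
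$$
\tfrac12+\sqrt{B\ln2/(2M)}\le\tfrac34 .
$$
By (1), even the best of these policies has loss at least $\rho/4$, on average over $b$ and the starting state. This proves the second claim. For the first, fix the seed and the episode number. The learner then plays one of $2^B$ policies that do not depend on $b$. Sum over the episodes and average over the seed. ∎

For $m\ge1$, define
$$
z_m(u)=\frac{\Gamma(u+m)}{\Gamma(u)},\qquad
\delta_m(u)=\Gamma(u+1)\bigl(z_m(u+1)-z_m(u)\bigr)=\Gamma(u+m+1)-z_m(u)\Gamma(u+1).
$$

**Lemma 7.** *Let the hazard rate be non-increasing. Then $\delta_m(u)$ is nonnegative and non-increasing in $u$. For every $t$, some $m$ has $\delta_m(t)\ge v(t)/2$.*

*Proof.* We have $\delta_m(u)=\sum_{h\ge u}q(h)\gamma(h)\bigl(\mathbf 1\{h\ge u+m\}-z_m(u)\bigr)$. Write $q(h)$ as $q(u)$ plus its increments. The constant contributes zero, and we obtain
$$
\delta_m(u)=\sum_{l>u}\bigl(q(l)-q(l-1)\bigr)\,\Gamma(\max\{l,u+m\})\left(1-\max\left\{\frac{\Gamma(l)}{\Gamma(u)},\,z_m(u)\right\}\right).\tag{7}
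$$
All factors are nonnegative, so $z_m$ is non-decreasing. It follows that each term is non-increasing in $u$. The range of summation also shrinks as $u$ grows.

For the last claim, assume $v(t)>0$ and take $c=\Gamma(t+1)/\Gamma(t)$. The numbers $(q(h)-c)\gamma(h)$, for $h\ge t$, sum to zero and change sign once. Let $t+m$ be the first index of a positive term, so $m\ge1$. The positive terms sum to $\delta_m(t)$. This is half the sum of the absolute values, and so it is at least $v(t)/2$. ∎

**Lemma 8.** *Let the hazard rate be non-increasing. Let $t,m,n$ be positive integers with*
$$
\delta_m(t)>0,\qquad 2\log_2\frac{\Gamma(1)}{\Gamma(t)}\le n\le\frac t4,\qquad S\ge2(3t+m).
$$
*Then some family with $S$ states, two actions and common rewards hides at least $Sn/4$ bits with margin $t\,\delta_m(t)/(12n^2)$.*

*Proof.* Write $\delta=\delta_m(t)$ and $s=\lfloor t/(n+1)\rfloor$. Then $s\ge2$ and $s\ge t/(4n)$. For $0\le i\le n+1$, let $t_i=1+is$ and $z_i=z_m(t_i)$. Since $t_{n+1}\le t+1$, Lemma 7 gives
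$$
z_{i+1}-z_i\ge s\delta/\Gamma(t_i)>0\qquad(0\le i\le n).\tag{8}
$$
Call $i\in[n]$ *good* if $\Gamma(t_{i-1})\le2\Gamma(t_i)$. At most $\log_2(\Gamma(1)/\Gamma(t))\le n/2$ indices are not good.

*Offers.* There are states $o_0,\dots,o_{n+1}$. At $o_l$, action $0$ pays $z_l$ and moves to an absorbing state that pays $z_l$. Action $1$ pays $0$ and enters a shared path that pays $0$ for $m-1$ further steps and then $1$ forever. Thus
$$
W(o_l,t_i)=\Gamma(t_i)\max\{z_l,z_i\}.
$$

*Spreads.* For $l\in[n]$, the *$l$-th spread* is the lottery on $\{o_{l-1},o_{l+1}\}$ under which the offered reward has mean $z_l$. The function $z\mapsto\max\{z,z_i\}$ is affine on $[z_{l-1},z_{l+1}]$ unless $l=i$. So at time $t_i$ the $l$-th spread has the same value as $o_l$ for every $l\ne i$. For good $i$, by (8), the $i$-th spread exceeds $o_i$ in value by
$$
\Gamma(t_i)\left(\frac1{z_i-z_{i-1}}+\frac1{z_{i+1}-z_i}\right)^{-1}\ge\frac{s\delta}3 .\tag{9}
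$$

*Decision states.* Each decision state $y$ has reward zero and bits $b_{y,1},\dots,b_{y,n}$. The bits at indices that are not good are fixed to $0$. Action $a\in\{0,1\}$ draws $l$ uniformly from $[n]$. It then moves according to the $l$-th spread if $a=b_{y,l}$, and to $o_l$ otherwise. This is a single transition, and it does not depend on time.

By (9), at step $t_i-1$ with $i$ good, action $b_{y,i}$ is better than the other action by at least $s\delta/(3n)\ge t\delta/(12n^2)$.

*Arrival.* Add a path of $t$ states with zero rewards, on which both actions move forward. Its last state leads to a uniformly random decision state. To start an episode, draw a good $i$ uniformly, and start at the point of the path from which a decision state is reached at step $t_i-1\ge2$.

The offers and the two paths use $t+m+2n+4\le3t+m$ states. Make all other states decision states. There are at least $S/2$ of them, and each hides at least $n/2$ bits. ∎

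When $A>2$, let the additional actions be copies of action $0$.

### C.1 Theorem 1, part 2

Suppose $D\ge48L_0$. Let $t$ attain the maximum defining $D$, so that $t\ge D$ and $tv(t)\ge\varepsilon D^2$. Take $m$ from Lemma 7 and $n=\lfloor D/16\rfloor\ge D/20$. We check the hypotheses of Lemma 8.

First, $t\le2N$. Otherwise $tv(t)\le t\gamma(t)\le2\Gamma(N)<\varepsilon$. Next, $\Gamma(t)\ge v(t)\ge\varepsilon/(2N)$, so $\log_2(\Gamma(1)/\Gamma(t))\le L_0\le n/2$. Also $n\le t/4$.

Finally, the definition of $\delta_m$ gives $\delta_m(u)\le\Gamma(m)\bigl(1-\Gamma(u+1)/\Gamma(u)\bigr)$. Hence
$$
\frac{\varepsilon D^2}2\le t\,\delta_m(t)\le\sum_{u\le t}\delta_m(u)\le\Gamma(m)\left(1+\ln\frac{\Gamma(1)}{\Gamma(t)}\right)\le\Gamma(m)(1+L_0).
$$
This forces $\Gamma(m)>\varepsilon$, so $m<N$ and $2(3t+m)\le14N\le S$.

Lemma 8 now hides at least $SD/80$ bits with margin at least $\varepsilon D^2/(24n^2)>4\varepsilon$. Lemma 6 gives the bound $SD/640$.

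If $D<48L_0$, it suffices to hide $S-2$ bits with margin $\Gamma(1)>4\varepsilon$. Start uniformly in one of $S-2$ states $y$. Action $b_y$ pays $1$ and leads to an absorbing state that pays $1$. The other action pays $0$ and leads to an absorbing state that pays $0$. ∎

### C.2 Theorem 4, part 1

Take $t=m=4n$. Keeping the terms $2t<l\le4t$ in (7) gives
$$
\delta_t(t)\ge\bigl(q(4t)-q(2t)\bigr)\,\Gamma(4t)\left(1-\frac{\Gamma(2t)}{\Gamma(t)}\right)=\Omega(t^{-p}),
$$
since the three factors are of order $1/t$, $t^{1-p}$ and $1$. The condition $2\log_2(\Gamma(1)/\Gamma(4n))\le n$ holds for all $n$ at least some constant $n_p$.

Choose $n=\max\{n_p,\lceil32B/S\rceil\}$. If $c_p$ is small enough, then $S\le B\le c_pS^2$ implies $S\ge32n$. Lemma 8 hides at least $Sn/4\ge8B$ bits with margin $\Omega(n^{-p-1})=\Omega((S/B)^{p+1})$. Apply Lemma 6. ∎

### C.3 Lower bound in Theorem 3

Let $s=\lceil9\varepsilon\rceil$ and $n=\lfloor H/(3s)\rfloor$. Then $n\ge H/(60\varepsilon)$ and $2n\le A$.

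For $i\in[n]$, *option $i$* pays $1/2$ for $(2i-2)s$ steps, then $1$ for $s$ steps, then $0$ for $s$ steps, and then $1/2$ forever. All options are entry points of one path with at most $H$ states. When $(2i-1)s$ steps remain, option $i$ earns $s/2$ more than every other option and than the constant reward $1/2$.

A decision state $y$ has reward zero and actions $(i,a)\in[n]\times\{0,1\}$, with label $a$. Action $(i,a)$ enters option $i$ if $a=b_{y,i}$. All other actions lead to the constant reward.

An arrival path with at most $H$ states brings the agent to a uniform decision state at step $H-(2i-1)s$, with $i$ uniform. This hides at least $Sn/2$ bits with margin $s/2>4\varepsilon$. Lemma 6 gives $\Omega(SH/\varepsilon)$ bits. ∎

## Appendix D: Proof of Theorem 4, Part 2

It suffices to reach loss $O(\varepsilon)$ and then rescale $\varepsilon$. We may assume $S\ge2$. Let $\mu$ be the starting distribution.

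In this appendix "polynomial" means polynomial in $S,A,1/\varepsilon$, so $N$ is polynomial. Every estimate below is a running mean of polynomially many fresh, polynomially bounded samples, and it occupies $O(L)$ bits. By Hoeffding's inequality, it can be given any prescribed inverse-polynomial accuracy $\zeta$ with exponentially small failure probability. We use polynomially many estimates, so they are all accurate except with probability at most $\varepsilon$.

**Step 1: building a simulator.** Let $\lambda=1-1/(2N)$, and let $\tau$ be independent with $\Pr(\tau=i)=(1-\lambda)\lambda^i$. Define $\omega^\pi(x,a)=\Pr^\pi(x_\tau=x,a_\tau=a)$ for $x_0\sim\mu$, and write $\omega^\pi(x)=\sum_a\omega^\pi(x,a)$.

To sample from $\omega^\pi$, draw $\tau$ and run $\pi$ until an episode lasts at least $\tau+2$ steps. This is unbiased, because lengths are independent of trajectories. It takes $\mathbb E(\tau+2)^p$ episodes on average, which is polynomial. Capping $\tau$ at a large polynomial adds exponentially small bias.

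Put $\beta=\varepsilon/N$ and $\omega_0=\beta(1-\lambda)/S$. The learner keeps a set $\mathcal K$ of states, initially empty, and one stationary policy $\pi_e$ such that
$$
\omega^{\pi_e}(x)\ge\omega_0/(8S)\qquad\text{for all }x\in\mathcal K.\tag{10}
$$
By running $\pi_e$ and playing $a$ at time $\tau$ whenever $x_\tau=x$, it samples the reward and successor of any $(x,a)$ with $x\in\mathcal K$ in polynomially many episodes on average. It can therefore simulate the MDP $\mathcal M_{\mathcal K}$ in which all states outside $\mathcal K$ are absorbing with reward zero.

Let $\tau_{\mathcal K}$ be the first time outside $\mathcal K$. Maximizing $\mathbb E\lambda^{\tau_{\mathcal K}}$ is a $\lambda$-discounted problem in $\mathcal M_{\mathcal K}$. Run value iteration with sampled backups, storing two vectors. By contraction, the value error falls to $O(N\zeta)$, and the greedy stationary policy $\pi'$ is optimal to within $O(N^2\zeta)\le\beta$.

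Estimate $\omega^{\pi'}$ and $\omega^{\pi_e}$ in the true MDP. If no state outside $\mathcal K$ has estimated mass at least $2\omega_0$ under $\pi'$, stop. Otherwise add such a state to $\mathcal K$, replace $\pi_e$ by the stationary policy with action probabilities proportional to the estimate $\hat\omega$ of $(1-1/S)\omega^{\pi_e}+\omega^{\pi'}/S$, and repeat.

We check (10). Every mixture of occupancies satisfies
$$
\omega(y)=(1-\lambda)\mu(y)+\lambda\sum_{x,a}\omega(x,a)P(y\mid x,a),
$$
so $\hat\omega$ satisfies this equation to within $2SA\zeta$ in $\ell_1$. By contraction, the occupancy of the new $\pi_e$ is within $4NSA\zeta$ of $\hat\omega$. A new state enters the mixture with mass at least $\omega_0/S$. There are at most $S$ updates, and $(1-1/S)^S\ge1/4$. Hence (10) holds for small $\zeta$.

When the loop stops,
$$
(1-\lambda)\,\mathbb E^{\pi'}\lambda^{\tau_{\mathcal K}}\le\sum_{y\notin\mathcal K}\omega^{\pi'}(y)\le3S\omega_0 .
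$$
Thus every policy has $\mathbb E\lambda^{\tau_{\mathcal K}}\le4\beta$. Since $\lambda^N\ge1/2$, it leaves $\mathcal K$ within $N$ steps with probability at most $8\beta$. Its values from $\mu$ in the two MDPs differ by at most $8\beta N+\Gamma(N+1)=O(\varepsilon)$. From now on we work in $\mathcal M_{\mathcal K}$.

**Step 2: values on demand.** Run backward induction with sampled backups from a polynomially large time at which $\Gamma$ is negligible. Backups are non-expansive, so their errors add. This computes $W(\cdot,t)$ and $g(\cdot,\cdot,t)$ for any requested $t$, to any inverse-polynomial accuracy, with $O(SA)$ stored numbers. The learner recomputes them at each request.

**Step 3: the partitions.** Let $\kappa=\eta/24$. To test an interval for a state $x$, try every admissible pair $(\ell_0,c)$ on a polynomially fine grid. Accept if one of the sequences $\ell$ is within $3\kappa$ of estimates of $W(x,\cdot)$ that have accuracy $\kappa$. The test accepts every $\kappa$-flat interval, as one sees by rounding $c$ upward. Every accepted interval is $4\kappa$-flat, hence $\eta$-steady by Lemma 4.

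Working from the left, always take the longest accepted interval. Subintervals of flat intervals are flat, so this uses no more intervals than the partition of Lemma 5. Hence $n=O(\varepsilon^{-1/(p+1)}L^{3/2})$.

**Step 4: the arrays.** Suppose the levels below $j$ have been built. Let $\sigma_{x,t}$ be the randomized policy whose $i$-th action minimizes a fresh estimate of $g(x_i,\cdot,t+w_j+i)$. With accurate enough estimates, (1) gives $G^{\sigma_{x,t}}(x,t+w_j)\le\eta$. By (2), $G^{\sigma_{x,t}}(x,t+\xi)\le6\eta$ for $0\le\xi\le w_j$. The array $d$ defined by (5) therefore satisfies $\mathcal I[\bar\mu_j,\bar d]=0$ and, as in (6), $\sum\bar d\,g\le6\eta$.

The learner does not store $d$. It repeatedly draws a starting state, simulates the stored levels, and, if level $j$ is reached at $(x,t)$, simulates $\sigma_{x,t}$ for $N-t+1$ steps. Each functional of Lemma 3, applied to $d(y,a,\cdot)$, is the expectation of a sum along such a trajectory. The learner estimates these functionals for every state $y$, action $a$ and window of $y$.

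On $U_j$, let $f_j$ be the positive part of the linear combination in Lemma 3, computed from the estimates. Then $|f_j-\bar d|\le2N2^{-R}$ on $U_j$. Outside $U_j$, where Algorithm 1 never reads it, set $f_j=\bar d$. It follows that
$$
|\mathcal I[\bar\mu_j,f_j]|\le4SAN2^{-R}\le\alpha,\qquad \sum f_j\,g\le6\eta+4SAN^32^{-R}\le7\eta .
$$
So (4) holds, and by Lemma 2 the final policy has expected loss $O(\varepsilon)$ in the true MDP.

**Memory and regret.** The learner stores at most $11K^2RSAn$ coefficients, the partitions, and $O(SA)$ other numbers, each of $O(L)$ bits. This is $O(SA\,\varepsilon^{-1/(p+1)}L^6)$ bits.

Stop the construction after $T_0$ episodes. By Markov's inequality, a polynomial $T_0$ lets it finish successfully except with probability $O(\varepsilon)$. Afterwards the learner plays Algorithm 1, or a fixed action if the construction did not finish. An episode has regret at most $\Gamma(1)=O(1)$, so the expected regret is $O(T_0+\varepsilon T)$. ∎
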